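\documentclass[pmlr]{jmlr}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\pred}{\hat{c}}
\newcommand{\feat}{\boldsymbol{f}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\co}[1]{\overline{#1}}

\title[Local Robustness Quantification Beyond Trees]{Local Robustness Quantification Beyond Trees: an Exact Method Based on Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detavernier and De Bock reduced the robustness of naive Bayes classifiers and generative forests, under arbitrary local perturbations, to local optimizations. We extend this reduction to circuits with shared nodes and to Bayesian networks with loops and missing features. In place of a condition on the graph, we require that the margin between two classes can be decomposed along cuts of rank at most two. With $n$ local models and a decomposition of width $d$, at most $n2^{d-1}$ local problems per competing class decide robustness exactly. A decomposition of minimum width can be found in randomized polynomial time from evaluations of the classifier alone. Naive Bayes classifiers and generative forests have width at most three, and some families of networks with unbounded treewidth and arbitrarily many missing features have bounded width too. The result is sharp in two respects: at rank three the robustness value is NP-hard to approximate within any factor, and under the strong exponential time hypothesis the base two cannot be lowered.
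\end{abstract}

\begin{keywords}
robustness quantification, probabilistic circuits, credal networks, imprecise probabilities
\end{keywords}

\section{Introduction}
Imagine a physician who receives a diagnosis from a probabilistic model. The model was estimated from a few hundred patients, and several test results for the present patient have not come back. Before acting, she would like to know whether slightly different estimates would have led to another diagnosis. For a naive Bayes classifier this is easy to find out. But what if her model also describes how the tests depend on each other?

Robustness Quantification (RQ) addresses her question by measuring how large a perturbation of the model a prediction can withstand \citep{debock2014,correia2020}. \citet{source} showed that, for the Naive Bayes Classifier (NBC) and for Generative Forests (GeFs), robustness under arbitrary local perturbations can be checked by local optimizations. Other exact methods come from credal inference, and each needs a particular structure. They cover tree-shaped circuits \citep{maua2018}, polytrees with binary variables \citep{fagiuoli1998}, and graphical models in which no variable is summed out \citep{debock2014}. For circuits with shared nodes, local recursions can be conservative \citep{mattei2020}; they are exact under further structural assumptions, and the general problem is NP-hard \citep{montalvan2024}. So is credal inference in tree-shaped networks with ternary variables \citep{maua2014}.

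In this work we give an exact reduction to local problems that makes no assumption on the graph. It uses only the ranks of the \emph{margin}, the difference between the probabilities of two classes as a function of the local models. Theorem~\ref{th:main} characterizes robustness for any decomposition of the margin along cuts of rank at most two, and has the NBC and GeF theorems of \citet{source} as special cases. Theorem~\ref{th:find} finds the best such decomposition, however the classifier is represented. Among the consequences is an exact method for Bayesian network classifiers of any treewidth with any number of missing binary features, as long as these occur in small clusters. We know of no earlier polynomial-time method for that case. Theorem~\ref{th:hard} shows that neither the bound on the rank nor the base of the exponential cost can be improved.

Two ideas are borrowed. Propagating the extremes of a ratio goes back to the 2U algorithm of \citet{fagiuoli1998}, where the ratio belongs to a binary variable of the network. Our search for cuts is modelled on the split decomposition of graphs \citep{cunningham1982}.

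\section{Classifiers and Local Models: Setting and Notation}
We consider a class variable $C$ with values in a finite set $\mathcal{C}$, and an instance with observed discrete features $\feat$. Features that are missing are summed out. The set of mass functions on a finite set $\Omega$ is written $\Sigma_\Omega$.

The joint distribution $p_q$ of the classifier depends on $n\geq2$ \emph{local models} $q=(q_1,\dots,q_n)$, with $q_i\in\Sigma_{\Omega_i}$ and $|\Omega_i|\leq k$. Parameters that we do not want to perturb are treated as constants. For $A\subseteq[n]=\{1,\dots,n\}$ we write $\co A=[n]\setminus A$, $q_A=(q_i)_{i\in A}$ and $\Sigma_A=\prod_{i\in A}\Sigma_{\Omega_i}$. The learned local models are denoted by $q^0$, and the prediction $\pred$ maximizes $p_{q^0}(\cdot,\feat)$.

We assume that the classifier is \emph{multi-affine}: $p_q(c,\feat)$ is affine in each $q_i$ when the others are fixed. This holds for every Bayesian network, with one local model per variable and parent configuration \citep{darwiche2003}. It also holds for every probabilistic circuit, by which we mean a rooted acyclic graph of sum nodes, product nodes and univariate leaves that is smooth (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). Here the local models are weight vectors and leaf distributions, and decomposability ensures that none of them is multiplied by itself.

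\section{Robustness and the Rank of the Margin}
A \emph{local perturbation} is a compact set $\Q_i\subseteq\Sigma_{\Omega_i}$ that contains $q_i^0$; it need not be convex. Let $\Q_A=\prod_{i\in A}\Q_i$ and $\Q=\Q_{[n]}$. As in \citet{source}, $\pred$ is \emph{robust} if it is the only most probable class for every $q\in\Q$. This means that, for all $c\neq\pred$, the \emph{margin}
\[
M_c(q)\coloneqq p_q(\pred,\feat)-p_q(c,\feat)
\]
is positive on $\Q$. If the perturbations grow with a parameter $\delta$, the \emph{robustness value} $r(\feat)$ is the infimum of the $\delta$ at which robustness fails, with $\inf\emptyset=+\infty$. A test for robustness therefore lets us locate $r(\feat)$ by bisection. From now on we fix $c$ and write $M=M_c$. We assume that $M(q^0)>0$, since otherwise $\pred$ is not robust.

A small example shows why shared parameters matter. Let $M(q)=a\,q_1(f)-(1-a)\,q_1(f)$, where $a>1/2$ is a fixed class probability and both classes use the same uniform model $q_1$ for a binary feature. Under $\varepsilon$-contamination (Section~\ref{sec:local}) the robustness value is $1$. A recursion designed for trees optimizes the two occurrences of $q_1$ separately and returns $2a-1$, which can be arbitrarily small. We therefore work with the function $M$ itself, and not with the expression that computes it.

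\begin{definition}
The \emph{\textbf{rank}} of $A\subseteq[n]$ is the dimension of the span of the functions $M(\cdot,y)$ on $\Sigma_A$, for $y\in\Sigma_{\co A}$. Equivalently, it is the least $t$ for which we can write $M(q)=\sum_{j=1}^t\alpha_j(q_A)\beta_j(q_{\co A})$. We call $A$ \emph{\textbf{thin}} if its rank is at most two, and \emph{\textbf{thick}} otherwise.
\end{definition}
The set $[n]$ is thin, and so is any single local model on two outcomes. Moreover, $A$ is thin whenever
\begin{equation}\label{eq:affine}
M(q)=P(q_A)\,\beta_1(q_{\co A})+\beta_2(q_{\co A}).
\end{equation}

\begin{definition}
A \emph{\textbf{decomposition}} of $M$ is a rooted tree with leaves $1,\dots,n$ in which every inner node is thin, has at least two children, and has at most one thick child. Here a node $v$ is called thin or thick according to the set $A_v$ of leaves below or equal to it. The \emph{\textbf{width}} of a decomposition is the largest number of children of a node. We let $d(M)$ be the minimum width, with $d(M)=\infty$ if there is no decomposition.
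\end{definition}
The tree need not resemble the graph of the classifier. If all local models are binary, then $d(M)\leq n$. Ranks across the cuts of a tree are familiar from tensor networks; see for instance the Schmidt-rank width of \citet{vandennest2007}.

\section{A Local Recursion for General Classifiers}
We will show that, as far as the sign of $M$ is concerned, all perturbations below a thin node can be replaced by just two. To identify these two, we look at the node in two contexts: the learned one $q^0$ and a second one $z\in\Sigma_{[n]}$, which need not lie in $\Q$. For a thin node $v$ with $A=A_v$, let
\[
h_v\coloneqq M(\cdot,q^0_{\co A}),\qquad g_v\coloneqq M(\cdot,z_{\co A}),\qquad
B_v\coloneqq\begin{pmatrix}h_v(q_A^0)&g_v(q_A^0)\\ h_v(z_A)&g_v(z_A)\end{pmatrix}.
\]
We call $z$ a \emph{probe} if, for every thin node $v$, the rank of $B_v$ equals that of $A_v$. In that case $h_v$ and $g_v$ span all the functions $M(\cdot,y)$. Almost every $z$ is a probe. Indeed, $B_v\neq0$ because $M(q^0)>0$, and if the polynomial $\det B_v$ vanishes for all $z$, then $M(z)=M(z_A,q^0_{\co A})M(q_A^0,z_{\co A})/M(q^0)$, so that $A$ has rank one.

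Starting from the leaves, we now give each node compact sets $S_v\subseteq D_v\subseteq\Q_{A_v}$. Let
\[
D_v\coloneqq\begin{cases}\Q_i&\text{if $v$ is the leaf $i$},\\ \prod_{u\in\ch(v)}S_u&\text{if $v$ is an inner node with children $\ch(v)$}.\end{cases}
\]
For a thick leaf we put $S_v=D_v$. For a thin node we compute $\underline H(v)\coloneqq\min_{s\in D_v}h_v(s)$. If $\underline H(v)\leq0$, the recursion \emph{fails} and stops. Otherwise
\begin{equation}\label{eq:rec}
S_v\coloneqq\{s_v^-,s_v^+\},\qquad\text{with any}\quad
s_v^-\in\arg\min_{s\in D_v}\frac{g_v(s)}{h_v(s)},\quad
s_v^+\in\arg\max_{s\in D_v}\frac{g_v(s)}{h_v(s)}.
\end{equation}
We measure the cost in \emph{local problems}. Such a problem consists of an index $i$ and functions $g,h$ on $\Omega_i$. It asks for the lower expectation $\underline E_{\Q_i}(h)=\min_{q_i\in\Q_i}E_{q_i}(h)$ and, if this is positive, for the minimum and maximum of $E_{q_i}(g)/E_{q_i}(h)$ over $\Q_i$, each with a point that attains it.

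\begin{theorem}\label{th:main}
Consider a multi-affine classifier with arbitrary local perturbations. For each $c\neq\pred$, fix a decomposition of $M_c$ of width at most $d$ and a probe. Then $\pred$ is robust if and only if the recursion fails for none of these $c$. For each $c$, the recursion needs at most $n2^{d-1}$ local problems and $O(nk2^d)$ evaluations of $M_c$, and when it fails it provides a $q\in\Q$ with $M_c(q)\leq0$.
\end{theorem}
\begin{proof}
If the recursion fails at $v$ and $s$ attains $\underline H(v)$, then $q=(s,q^0_{\co{A_v}})$ belongs to $\Q$ and $M(q)=h_v(s)\leq0$.

Suppose now that it does not fail. Say that $S\subseteq\Q_A$ \emph{generates} $A$ if, for every $q_A\in\Q_A$, there are $t\geq1$, $s^1,\dots,s^t\in S$ and $\lambda_1,\dots,\lambda_t>0$ such that
\begin{equation}\label{eq:gen}
M(q_A,y)=\sum_{j=1}^t\lambda_jM(s^j,y)\quad\text{for all }y\in\Sigma_{\co A}.
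\end{equation}
We prove by induction that $D_v$ and $S_v$ both generate $A_v$.

At a leaf, $D_v$ trivially does. For inner nodes, note that if $S$ and $S'$ generate disjoint sets $A$ and $A'$, then two applications of Equation~\eqref{eq:gen} give
\[
M(q_A,q_{A'},y)=\sum_j\lambda_jM(s^j,q_{A'},y)=\sum_{j,l}\lambda_j\lambda'_l\,M(s^j,s'^{\,l},y).
\]
So $S\times S'$ generates $A\cup A'$. By the induction hypothesis for the children, $D_v$ generates $A_v$.

Next we pass from $D_v$ to $S_v$, which requires an argument only if $v$ is thin. Let $s\in D_v$. By Equation~\eqref{eq:rec}, there is a $\tau\in[0,1]$ with
\[
\frac{g_v(s)}{h_v(s)}=\tau\frac{g_v(s_v^-)}{h_v(s_v^-)}+(1-\tau)\frac{g_v(s_v^+)}{h_v(s_v^+)}.
\]
Put $\lambda^-=\tau h_v(s)/h_v(s_v^-)$ and $\lambda^+=(1-\tau)h_v(s)/h_v(s_v^+)$. Since $\underline H(v)>0$, these numbers are non-negative and not both zero. The identity $\phi(s)=\lambda^-\phi(s_v^-)+\lambda^+\phi(s_v^+)$ holds for $\phi=h_v$ and for $\phi=g_v$. As $z$ is a probe, it then holds for every $\phi=M(\cdot,y)$. Substituting it in Equation~\eqref{eq:gen} and dropping zero terms shows that $S_v$ generates $A_v$.

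At the root $v$ we have $h_v=M$, so $M$ is positive on $D_v$. Since $D_v$ generates $[n]$, it follows that $M$ is positive on $\Q$.

It remains to count. A thin leaf is one local problem. At an inner node without a thick child, $D_v$ has at most $2^d$ elements. At a node with a thick child $i$, it consists of at most $2^{d-1}$ copies of $\Q_i$. On each copy $h_v$ and $g_v$ are affine in $q_i$, so they are expectations of functions obtained from at most $2k$ evaluations of $M$ at point masses, and the copy is one local problem. There are $n$ leaves and fewer than $n$ inner nodes, which gives both bounds.
\end{proof}

During a bisection over $\delta$, the classifier need not be evaluated again for each new $\delta$. For a thin child $u$ we have $M(s,\cdot)=\lambda M(q^0_{A_u},\cdot)+\mu M(z_{A_u},\cdot)$, where $(\lambda,\mu)B_u=(h_u(s),g_u(s))$. It is thus enough to tabulate $(h_v,g_v)$ once, with each thin child set to $q^0$ or $z$ and a thick child set to a point mass. Apart from its local problems, each test then takes $O(nk4^d)$ arithmetic operations, which is linear in $n$ for bounded width.

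Theorem~\ref{th:main} asks for a decomposition, and there are exponentially many sets that might be thin. Nevertheless, the best decomposition can be found efficiently. The proof is in Appendix~\ref{app:find}.

\begin{theorem}\label{th:find}
There is a randomized algorithm that, given a rational $q^0$, exact evaluations of $M$ and an error probability $\eta>0$, does the following with probability at least $1-\eta$. If $d(M)<\infty$, it returns a decomposition of width $d(M)$ and a probe; otherwise it reports that there is no decomposition. It uses $O(n^4k^4)$ evaluations, and its running time is polynomial in $n$, $k$, $\log(1/\eta)$ and the cost of an evaluation, whatever the value of $d(M)$.
\end{theorem}
This step does not involve the perturbations, so for a given instance one run per competing class serves for all their types and sizes. Together, the two theorems decide robustness with polynomially many evaluations and local problems for every classifier whose margins have width $O(\log n)$.

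\section{Forests, Circuits and Bayesian Networks}\label{sec:models}
For many classifiers a decomposition can be written down directly. We need two terms. A circuit with indicator leaves is \emph{deterministic} if, with all weights positive, each sum node has at most one non-zero child at each complete assignment; its nodes may have many parents. In a Bayesian network, a \emph{cluster} is a connected component of the subgraph of the moral graph induced by the missing features.

\begin{proposition}\label{prop:models}
The following bounds hold for every margin $M$.
\begin{enumerate}
\item[(a)] For an NBC, or a GeF with binary trees and fixed root weights, $d(M)\leq3$. Features may be missing, and the leaf distributions of the GeF may be perturbed as well.
\item[(b)] For a fixed mixture of arbitrary Bayesian networks and deterministic circuits, each with its own local models, $d(M)\leq3$ if no feature is missing.
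\item[(c)] For an arbitrary Bayesian network in which the missing features are binary, are not parents of $C$, and form clusters of size at most $s$, $d(M)\leq3^{s+1}+2^{s+1}$.
\item[(d)] For a polytree with binary variables and at most $m$ parents per variable, $d(M)\leq2^m+m+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Local models that do not occur in $M$ can be attached one at a time above the root, since all sets that this creates have rank one. We therefore ignore them. Nodes with a single child are always suppressed.

Call a formula \emph{read-once} if it uses each local model at most once and is built from constants by binary sums, binary products and averages $\sum_\omega q_i(\omega)P_\omega$ in which at most two of the $P_\omega$ contain local models. If $M$ has such a formula, then the local models of each subformula $P$ form a thin set by Equation~\eqref{eq:affine}. Take the tree of the formula, attach leaf $i$ to the average that uses $q_i$, and delete the constant subformulas. The result is a decomposition of width at most three.

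(a) The margin of an NBC is
\[
q_C(\pred)\prod_jq_{F_j|\pred}(f_j)-q_C(c)\prod_jq_{F_j|c}(f_j),
\]
with products over the observed features. The margin of a GeF is a fixed combination of nested binary averages of the terms $(q_{l,C}(\pred)-q_{l,C}(c))\prod_jq_{l,F_j}(f_j)$ of its leaves $l$. Both are read-once.

(b) It suffices to show that the margin of each component is read-once. For a Bayesian network it equals $Z\cdot(q_C(\pred)P-q_C(c)P')$. Here $q_C$ is the local model of $C$ given its observed parents, $P$ and $P'$ collect the factors of the children of $C$ under the two classes, and $Z$ collects the remaining factors. These four parts use different local models.

For a deterministic circuit, call a node \emph{active} at an assignment if it is non-zero there when all weights are positive. If the root is active, follow the active child of each sum and all children of each product. By decomposability this traces a tree, and the probability of the assignment is the product of its weights. If the root is inactive at $(\pred,\feat)$ or $(c,\feat)$, the margin is zero or a single signed product, and we are done.

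Otherwise there are two trees. They make the same choice at every common sum node whose scope excludes $C$. In each tree, the nodes whose scope includes $C$ form a path, and the two paths first separate at a sum node $v$, going to children $u$ for $\pred$ and $u'$ for $c$. Suppose that they meet again. The meeting point is active at $(c,\feat)$. Climbing the path of $\pred$ from there, every node up to $u$ is active at $(c,\feat)$ too, because the other children of its product nodes do not involve $C$. Then $u$ and $u'$ are both active at $(c,\feat)$, contradicting determinism. So $v$ is the only common node where the trees differ. The margin is thus $Z\cdot(q_v(u)P-q_v(u')P')$, where $Z$ comes from the other common nodes and $P,P'$ from the nodes in only one tree.

(c) The missing features in any one conditional table lie in a single cluster, to which we assign that table. Tables without missing features, other than that of $C$, are assigned to an extra empty cluster. Then
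\[
M=q_C(\pred)\prod_GL_G(\pred)-q_C(c)\prod_GL_G(c),
\]
where $L_G$ is the product of the tables of cluster $G$, summed over the values of $G$. Hence $q_C$ is thin, and so are the local models of any collection of clusters taken together. We join the clusters in a binary tree and add $q_C$ at the top.

The terms of $L_G(\pred)$ and $L_G(c)$ are indexed by the cube $\{\pred,c\}\times\{0,1\}^G$. A local model of an observed feature contributes one and the same factor to the terms of a subcube, and does not occur in the others. Grouping these models by subcube gives at most $3^{s+1}$ groups. Every subset of a group is thin, by Equation~\eqref{eq:affine} with $P$ the product of its factors, so each group can be arranged in a binary tree. In a topological order, the $t$-th feature of $G$ has at most $2^t$ local models that occur in $M$. These are fewer than $2^{s+1}$ in total, and they are binary, hence thin. The node of $G$ gets these leaves and the groups as its children.

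(d) Root the undirected tree at $C$. The local models in the subtree of a variable $X\neq C$ form a thin set: fixing the binary tail of the arc that joins this subtree to the rest splits the sum defining $M$ into a product. Likewise, fixing $X$ shows that any union of subtrees attached to $X$ by outgoing arcs is thin, so these subtrees can be joined in one binary tree. The node of $X$ has as its children this tree, at most $m$ other subtrees, and at most $2^m$ binary local models.
\end{proof}

Part (c) puts no limit on the treewidth, the number of classes, the number of missing features or the number of values of the observed ones. In (d) the 2U algorithm depends better on $m$; we include this case to show that bounded width also accounts for it.

To see how the known recursions arise, take a tree-shaped circuit, with its own tree as decomposition and each weight vector as an extra leaf. Equation~\eqref{eq:affine} holds at each node $v$, with $P=P_v$ the value of $v$ when class leaves return the difference between their probabilities of $\pred$ and $c$. So $g_v/h_v$ is a ratio of affine functions of $P_v$ with a positive denominator, and is therefore monotone in $P_v$. We can thus let $S_v$ consist of a minimizer and a maximizer of $P_v$. At a sum node the minimum is
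\[
\underline P_v=\min_{w\in\Q_v}\sum_{u\in\ch(v)}w(u)\underline P_u,
\]
which is the GeF recursion of \citet{source}. Applied to the class prior of an NBC, it is their NBC criterion.

Here monotonicity makes it unnecessary to enumerate $D_v$, however many children $v$ has. Our width does not detect such savings, but it can be combined with them, since the proof of Theorem~\ref{th:main} only needs $S_v$ to generate $A_v$. For example, a subcircuit that excludes $C$ and is entered only through its root satisfies Equation~\eqref{eq:affine}, whatever its shape. Its two extremes can be supplied by the likelihood algorithm of \citet{maua2018}.

\section{Local Perturbations}\label{sec:local}
We now solve the local problems for the three families of \citet{source}. If $\underline E_{\Q_i}(h)>0$, then the minimum of $E_{q_i}(g)/E_{q_i}(h)$ is the unique root of the strictly decreasing map $\lambda\mapsto\underline E_{\Q_i}(g-\lambda h)$, as in the generalized Bayes rule \citep{walley1991}. The maximum follows on replacing $g$ by $-g$.
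\begin{itemize}
\item \textbf{$\varepsilon$-contamination}, $\Q_i=\{(1-\delta)q_i^0+\delta q':q'\in\Sigma_{\Omega_i}\}$. All extremes are attained among the at most $k$ points $(1-\delta)q_i^0+\delta\ind_\omega$.
\item \textbf{Total variation}, $\frac12\sum_\omega|q_i(\omega)-q_i^0(\omega)|\leq\delta$. The local problems reduce to linear programs \citep{charnes1962}, and the optimizers can be taken to be vertices of $\Q_i$.
\item \textbf{$\chi^2$-divergence}, $\sum_\omega(q_i(\omega)-q_i^0(\omega))^2/q_i^0(\omega)\leq\delta$. The lower expectation has a closed form \citep{debock2026}, which leaves a root in one variable.
\end{itemize}
For the first two families with rational data, the recursion only selects vertices of the $\Q_i$. The numbers involved therefore have polynomial length, and for bounded width the test runs in polynomial time in exact arithmetic whenever $M$ can be evaluated in polynomial time. For any family, if $g$ and $h$ are constant outside one outcome, then the extremes are attained at the lower and upper probability of that outcome. This covers all binary local models, and all local models of features in Proposition~\ref{prop:models}(c).

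\section{Limits of the Approach}
Could rank two be relaxed to rank three, or the factor $2^d$ be reduced? Hardness of the exact problem at rank three is to be expected from the reduction of \citet{maua2014} from the partition problem. One might still hope to approximate the robustness value, because posterior bounds admit a fully polynomial approximation scheme in networks of bounded treewidth and cardinality \citep{maua2011}. The next result rules this out. Recall that the Strong Exponential Time Hypothesis (SETH) states that for every $\theta\in(0,1)$ there is a $\kappa$ such that $\kappa$-SAT on $m$ variables cannot be solved in time $(2-\theta)^m$ times a polynomial \citep{impagliazzo2001}.

\begin{theorem}\label{th:hard}
Fix $\theta\in(0,1)$ and one of the three families above. Consider circuits with two classes and fixed rational weights, whose $n$ local models are leaves on binary features with uniform $q_i^0$.
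\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $r(\feat)\leq n^{\theta-1}$ from $r(\feat)=+\infty$, even given a binary tree on the local models in which every node has rank at most three.
\item[(b)] Under SETH, no algorithm that is given a decomposition of width $d$ decides robustness in time $(2-\theta)^d$ times a polynomial in the size of the input.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use one construction. Let $\gamma(S)=\sum_{T\subseteq S}b_T$ for $S\subseteq[m]$, with $m\geq2$, be given by a list of its non-zero integer coefficients $b_T$. Suppose that each $\gamma(S)$ is either $-1$ or positive, and that $\sum_S\gamma(S)>0$. Let $\Gamma=\sum_T|b_T|$, $K=m+\lceil\log_2\Gamma\rceil$, and let $L\geq K$ be an integer.

Take $m$ blocks of $L$ binary features, all observed to be $1$, with one leaf $q_{ij}$ each, so that $n=mL$. Let $X_i$ be the product of the leaves of block $i$, and $Y_i$ the equal mixture of $X_i$ and a fixed uniform distribution on that block. With $t_i=\prod_j2q_{ij}(1)$, their values at $\feat$ are $2^{-L}t_i$ and $2^{-L-1}(1+t_i)$. For each $b_T\neq0$, the root has a child with weight proportional to $2^{-|T|}|b_T|$. This child is the product of the $X_i$ with $i\in T$, the $Y_i$ with $i\notin T$, and the indicator of $\pred$ if $b_T>0$ or of $c$ if $b_T<0$. The margin is then a positive constant times
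\begin{equation}\label{eq:hard}
\sum_Tb_T\prod_{i\in T}t_i\prod_{i\notin T}(1+t_i)=\sum_{S\subseteq[m]}\gamma(S)\,t^S,\qquad t^S\coloneqq\prod_{i\in S}t_i.
\end{equation}
At $q^0$ all $t_i$ equal $1$, so the prediction is $\pred$. Every subset of a block is thin by Equation~\eqref{eq:affine}.

If all $\gamma(S)$ are positive, then \eqref{eq:hard} is at least $\gamma(\emptyset)>0$ for every $q$, so $r(\feat)=+\infty$. Suppose instead that $\gamma(S^*)=-1$, and let $\delta=K/L\leq1$. Each of the three families then allows $2q_{ij}(1)=1\pm\delta$. Choose the plus sign exactly when $i\in S^*$. Since $1-\delta\leq(1+\delta)^{-1}$ and $1+\delta\geq2^\delta$, we have $t^S/t^{S^*}\leq(1+\delta)^{-L}\leq2^{-K}$ for all $S\neq S^*$. Hence \eqref{eq:hard} is at most $t^{S^*}(-1+2^m\Gamma2^{-K})\leq0$, and $\pred$ is not robust at $\delta$.

(a) The NP-complete subset sum problem asks, for positive integers $a_1,\dots,a_m,b$, whether $a(S)\coloneqq\sum_{i\in S}a_i$ equals $b$ for some $S$. Take $\gamma(S)=4(a(S)-b)^2-1$, which has $b_T=0$ for $|T|>2$. It is $-1$ at solutions and at least $3$ elsewhere. Of two sets that differ only in the element $1$, at most one is a solution, so $\sum_S\gamma(S)>0$. With $L=(mK)^{\lceil1/\theta\rceil}$ the circuit has polynomial size, and $\delta=mK/n\leq n^{\theta-1}$.

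Arrange each block in a binary tree, and join the blocks one after another. For $S'\subseteq[i]$ and $S''\subseteq[m]\setminus[i]$, the number $\gamma(S'\cup S'')$ is a combination of $1$, $a(S')$ and $a(S')^2$ whose coefficients depend only on $S''$. By Equation~\eqref{eq:hard}, the union of the first $i$ blocks thus has rank at most three.

(b) Take a $\kappa$-CNF formula on $m$ variables with at least one clause and no tautological clauses. Let $\nu(S)$ be the number of clauses violated when exactly the variables in $S$ are true, and put $\gamma=2^{\kappa+1}\nu-1$. Each clause contributes to at most $2^\kappa$ coefficients $b_T$. The average of $\nu$ is at least $2^{-\kappa}$, so $\sum_S\gamma(S)>0$. With $L=2K$, the circuit has polynomial size and $\pred$ is robust at $\delta=1/2$ if and only if the formula is unsatisfiable. Joining the $m$ binary trees of the blocks at one root gives a decomposition of width $m$. An algorithm as in the statement would therefore contradict SETH.
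\end{proof}

\section{Conclusion and Future Work}
The reduction of RQ to local optimizations, known for NBCs and GeFs, holds for every multi-affine classifier whose margins have a decomposition along cuts of rank at most two. Its cost is exponential only in the width, and a decomposition of minimum width can be found without knowing the structure of the classifier. At rank three, even approximating the robustness value is NP-hard.

Our results are theoretical, and we have not run experiments. It would be useful to measure the widths of learned circuits, and the extent to which conservative recursions underestimate their robustness. It would also be interesting to detect monotone parts of the margin automatically, so that nodes with many children can be handled without enumeration.

\appendix
\section{Computing a Decomposition of Minimum Width}\label{app:find}
We first show that the thin sets are determined by ranks that involve at most four local models. We then show that thin sets can be merged greedily without losing optimality.

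For disjoint $I,J\subseteq[n]$ and a value $y$ of the remaining local models, let $M_y[I,J]$ be the matrix with rows indexed by $\Sigma_I$, columns indexed by $\Sigma_J$, and entries $M(q_I,q_J,y)$. By multi-affinity, it has the same rank as its finite submatrix indexed by point masses. Let $\rho(I,J)$ be the maximum of this rank over $y$. The function $\rho$ is symmetric, and it is non-decreasing in both arguments because fixing a local model selects a submatrix. Furthermore, $\rho(\emptyset,J)=1$, and $\rho(A,\co A)$ is the rank of $A$.

\begin{lemma}\label{lem:ext}
Let $I\subseteq I'$ and $J\cap I'=\emptyset$. If $\rho(I\cup\{i\},J)=\rho(I,J)$ for all $i\in I'$, then $\rho(I',J)=\rho(I,J)$.
\end{lemma}
\begin{proof}
Let $t=\rho(I,J)$ and let $R(y)$ be the row space of $M_y[I,J]$. A non-zero minor stays non-zero under small changes of $y$. So there is a product $U=\prod_{i\notin I\cup J}U_i$ of non-empty, relatively open sets $U_i\subseteq\Sigma_{\Omega_i}$ on which $\dim R(y)=t$.

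Suppose that $y,y'\in U$ differ only in a coordinate $i\in I'\setminus I$. Then $R(y)$ and $R(y')$ lie in the row space of one and the same matrix for $(I\cup\{i\},J)$. That space has dimension at most $t$, so $R(y)=R(y')$. Write $y=(x,w)$, with $x$ the coordinates in $I'\setminus I$. By changing one coordinate at a time, we see that on $U$ the space $R(x,w)$ depends on $w$ only; call it $R(w)$.

For such a $w$ and any $q_I$, the polynomial map $x\mapsto M(q_I,x,\cdot,w)$ takes values in $R(w)$ on a non-empty open set, and hence everywhere. So $M_w[I',J]$ has rank at most $t$ for all $w$ in a non-empty open set. Its minors of order $t+1$ are polynomials in $w$, and therefore vanish for all $w$.
\end{proof}

A \emph{seed} is a pair $(I,J)$ that is either $(\emptyset,\emptyset)$ or of the form $(\{a\},\{b\})$ with $\rho(\{a\},\{b\})=2$. Each seed defines a directed graph on $[n]$, with an arc $i\to j$ whenever
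\[
i\neq j,\quad i\notin J,\quad j\notin I\quad\text{and}\quad\rho(I\cup\{i\},J\cup\{j\})>\rho(I,J).
\]

\begin{lemma}\label{lem:seed}
A non-empty set $A$ is thin if and only if there is a seed $(I,J)$ with $I\subseteq A$ and $J\subseteq\co A$ none of whose arcs leaves $A$.
\end{lemma}
\begin{proof}
For $A=[n]$ the empty seed works, so let $\co A\neq\emptyset$. Consider a seed with $I\subseteq A$ and $J\subseteq\co A$, and let $t=\rho(I,J)\leq2$. We claim that no arc leaves $A$ if and only if $\rho(A,\co A)=t$.

The `if' part follows from monotonicity. Conversely, suppose that $\rho(I\cup\{i\},J\cup\{j\})=t$ for all $i\in A$ and $j\in\co A$. For each such $j$, monotonicity gives $\rho(I,J\cup\{j\})=t$, and Lemma~\ref{lem:ext} gives $\rho(A,J\cup\{j\})=t$. Then also $\rho(A,J)=t$, and Lemma~\ref{lem:ext} applied to the second argument gives $\rho(A,\co A)=t$.

The claim shows that the condition is sufficient, and that the empty seed satisfies it if $A$ has rank one. If $A$ has rank two, the claim provides an arc $a\to b$ of the empty seed that leaves $A$. By monotonicity $\rho(\{a\},\{b\})=2$, and by the claim the seed $(\{a\},\{b\})$ satisfies the condition.
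\end{proof}

Now consider a partition of $[n]$ into at least two \emph{blocks}, each of which is thin or a singleton. A union of at least two blocks is \emph{admissible} if it is thin and at most one of its blocks is thick.

\begin{lemma}\label{lem:merge}
If $M$ has a decomposition of width $d$, then every such partition has an admissible union of at most $d$ blocks.
\end{lemma}
\begin{proof}
Each block $G$ contains a \emph{representative} $a$ with $\rho(\{a\},\co G)=\rho(G,\co G)$. This is clear for singletons and for blocks of rank one. For rank two it follows from Lemma~\ref{lem:ext} with $I=\emptyset$. Hence there is a value $y_G$ of the local models in $G\setminus\{a\}$ such that every function $M(q_G,\cdot)$ is a linear combination of functions $M(q'_a,y_G,\cdot)$.

Let $R$ be the set of representatives, one per block, and let $U$ be a union of blocks. Substituting block by block, we see that the rows of $M[U,\co U]$ are spanned by the rows in which all non-representatives take their values $y_G$. The same holds for the columns. Restricting to these rows and columns thus preserves the rank, and with monotonicity we get
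\[
\rho(U,\co U)=\rho(R\cap U,R\setminus U).
\]
For a node $u$ of the decomposition, let $U_u$ be the union of the blocks whose representative lies in $A_u$. Then
\[
\rho(U_u,\co{U_u})=\rho(R\cap A_u,R\setminus A_u)\leq\rho(A_u,\co{A_u}),
\]
so $U_u$ is thin whenever $u$ is.

Take a lowest node $v$ with $|R\cap A_v|\geq2$. It is an inner node, so $U_v$ is thin. For each child $u$ of $v$, the set $U_u$ is empty or a single block, and that block can be thick only if $u$ is. Hence $U_v$ is admissible and has at most $d$ blocks.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{th:find}}
Suppose first that the seeds and their graphs are known. Start with the partition into singletons. As long as there is more than one block, take an admissible union with as few blocks as possible, merge it into one block, and record it as the parent of its parts. If this reaches a single block, it has built a decomposition. If $d(M)<\infty$, then by Lemma~\ref{lem:merge} it never gets stuck and never merges more than $d(M)$ blocks, so the width is $d(M)$. If it gets stuck, we report that $d(M)=\infty$.

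Each step takes polynomial time. For every seed $(I,J)$ and every pair of blocks, a graph search finds the least union of blocks that contains the pair and $I$ and that no arc leaves. We keep this union if it avoids $J$ and has at most one thick block. By Lemma~\ref{lem:seed}, which also tells us which blocks are thick, every union that we keep is admissible. Conversely, every admissible union contains one that we keep, namely the one obtained from its seed and any two of its blocks. A kept union with the fewest blocks is therefore as required.

It remains to find the graphs and a probe. The graphs depend only on the numbers $\min\{3,\rho(I,J)\}$ with $1\leq|I|,|J|\leq2$, of which there are at most $n^4$. Draw every entry $y_i(\omega)$ independently and uniformly from $\{1,\dots,N\}$, normalize each $y_i$, and use the rank of $M_y[I,J]$ in place of $\rho(I,J)$. This takes at most $k^4$ evaluations per pair.

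The truncated rank is correct unless a particular non-zero minor of order at most three vanishes at $y$. Extending $M$ multilinearly, this minor is a polynomial of degree at most $3n$ that is homogeneous in each $y_i$, so normalization does not affect whether it vanishes. A non-zero polynomial of degree $D$ vanishes at such a random point with probability at most $D/N$ \citep{schwartz1980}. So all graphs are correct except with probability $3n^5/N$.

Once the tree is built, draw $z$ independently in the same way. For each of the fewer than $2n$ nodes of rank two, $\det B_v$ is a non-zero polynomial that is linear in each $z_i$, so it vanishes with probability at most $n/N$. The total probability of error is at most $(3n^5+2n^2)/N$, which is at most $\eta$ for $N=\lceil4n^5/\eta\rceil$.
\end{proof}

\end{document}
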